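# On Convexity, Concavity and a Third Kind of Order Propagation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The systems that propagate the increasing, increasing convex and increasing directionally convex orders are known. Here the order is not fixed in advance, and we ask which systems propagate anything beyond the increasing order. By an order we mean a closed convex cone of smooth test functions, given on boxes of every dimension and preserved by affine substitutions with nonnegative matrices. Propagation is required to hold in the presence of additional frozen variables. There is a continuum of such orders. Nevertheless, a smooth non-affine system on an open box propagates one of them, other than four elementary ones, if and only if it is monotone and one of three conditions holds: its vector field is convex along nonnegative directions, is concave along them, or satisfies a third-order inequality of Schwarzian type. A toggle switch that propagates neither the increasing convex nor the increasing concave order falls under the third case. More generally, a monotone network with additive Hill cross-regulation and linear degradation propagates a non-elementary order exactly when no Hill exponent exceeds one.

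## I. Introduction

The flow of a monotone system [2] maps increasing test functions to increasing test functions. Replacing the increasing functions by another class leads to propagation of order, on which many comparison theorems for Markov processes rest [3], [4], [5].

Sootla [1] studied this notion for deterministic systems and the classes $\mathcal F_{\rm d}$, $\mathcal F_{\rm icx}$ and $\mathcal F_{\rm idcx}$ of increasing, increasing convex and increasing directionally convex functions. The first is propagated by the monotone systems. The other two are propagated by the monotone systems whose vector fields are convex and directionally convex, respectively. The convex case also appears in [6], [7]. It is observed in [1] that further orders can be treated similarly, and the choice of a useful class is left open. The same paper contains a toggle switch with one convex and one concave component, which propagates neither the increasing convex nor the increasing concave order in its natural coordinates.

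All these works choose an order and then look for the systems. We ask instead: *which systems propagate some order beyond $\mathcal F_{\rm d}$?* Orders and propagation are understood as in Definitions 1 and 2. In particular, an order need not be described by differential inequalities. Theorem 3 answers the question for smooth non-affine systems. There are exactly three families, each described by Kamke-type conditions. Two consist of the monotone systems that are convex, or concave, along nonnegative directions. The third is governed by a multivariate Schwarzian inequality, and it contains the toggle switch of [1]. To our knowledge, both the classification and the Kamke conditions for the third family are new.

Several ingredients come from elsewhere. Convexity along nonnegative directions is the order-convexity of [8], and the Kamke conditions for it are a routine variant of [1], [6], [7]. In one variable, a nonnegative Schwarzian derivative expresses monotonicity on $2\times2$ matrices [9]. Our multivariate inequality is an infinitesimal form of the two-point Loewner condition of Agler, McCarthy and Young [10]. Loewner [11] studied semigroups of maps of the line that contain the Möbius maps, and the proof of Theorem 2 borrows this point of view. The form of that theorem is modelled on Post's completeness criterion [12]. Extracting a quadratic term by rescaling is a familiar device (cf. [13]), and the last step of the proof is the standard threshold construction for monotone networks [14], [15].

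*Notation.* We write $x\preceq y$ if $x_i\le y_i$ for all $i$, and "increasing" is meant in the non-strict sense. The coordinate vectors are $e_i$, the vector of ones is $\mathbf 1$, and $\partial_v=\sum_i v_i\partial_i$. A *box* is a product of compact intervals. A side may be a single point, in which case the corresponding variable is ignored. The space $C^\infty(B)$ consists of the restrictions to $B$ of smooth functions. An *open box* is a product of open, possibly unbounded, intervals. A function on an open box belongs to a class if its restrictions to boxes do. Finally,
$$m_\rho(s)=\frac{s}{1-\rho s},\qquad \rho s<1 .$$

## II. Preliminaries

### 1) Orders and Their Propagation

Consider the system
$$\dot x=f(x),\tag{1}$$
where $f$ is smooth on an open box $\mathcal D\subset\mathbb R^n$, and denote its flow by $\phi_t$. Constant inputs are included as states with $\dot u=0$. The system is monotone if and only if $\partial_kf_i\ge0$ for all $k\neq i$ [2].

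**Definition 1.** An *order* $\mathcal F$ assigns to every box $B$, in every dimension, a convex cone $\mathcal F(B)\subset C^\infty(B)$ with the following properties.

- (a) $\mathcal F(B)$ contains the constants and every smooth uniform limit of its elements.
- (b) Let $T(x)=Ax+b$ map a box $B'$ into $B$, where $A$ has nonnegative entries. If $g\in\mathcal F(B)$, then $g\circ T\in\mathcal F(B')$.

As usual, random vectors with values in $B$ are compared by requiring $\mathbb E g(X)\le\mathbb E g(Y)$ for all $g\in\mathcal F(B)$. Condition (b) says that positive linear maps and translations preserve the comparison. The classes in [1] are orders, and so are the classes defining the convex and the Laplace transform orders.

Four orders are called *elementary*: the constants, all smooth functions, $\mathcal F_{\rm d}$ and $-\mathcal F_{\rm d}$. An order is *monotone* if it consists of increasing functions and contains the coordinate functions. It is *closed under composition* if $g(h_1,\dots,h_k)\in\mathcal F(B')$ whenever $g\in\mathcal F(B)$, $h_i\in\mathcal F(B')$ and $h(B')\subset B$.

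**Definition 2.** The system (1) *propagates* $\mathcal F$ if the following holds for all $t\ge0$ and all boxes $B'$, $B$, $E$ such that $\phi_t$ is defined on $B'$ and maps it into $B$:
$$g\in\mathcal F(B\times E)\quad\Longrightarrow\quad g(\phi_t(x),y)\in\mathcal F(B'\times E).$$

The frozen variables $y$, which may be absent, represent the rest of a network in which the system is placed. Without them the question degenerates. Every scalar system would then propagate the linear stochastic order [17], merely because that order agrees with $\mathcal F_{\rm d}$ in dimension one. Proposition 1 shows what can still be said in their absence.

If $\mathcal F$ is monotone and closed under composition, Definition 2 says exactly that the components of $\phi_t$ belong to $\mathcal F$. For the classes in [1] it therefore agrees with the definition used there.

### 2) Three Monotone Orders

A *Möbius curve* through $x$ is a curve $\gamma_i(s)=x_i+v_i\,m_{r_i}(s)$, where $v\succeq0$ and $r$ is arbitrary. The coefficient of $s^3$ in $g(\gamma(s))$ is
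$$M_{v,r}g(x)=\sum_i v_ir_i^2\,\partial_ig(x)+\sum_i v_ir_i\,\partial_i\partial_vg(x)+\tfrac16\,\partial_v^3g(x).$$

**Definition 3.** The class $\mathcal F_+$ (resp. $\mathcal F_-$) consists of the increasing functions with $\partial_v^2g\ge0$ (resp. $\partial_v^2g\le0$) for all $v\succeq0$. The *Schwarzian class* $\mathcal F_{\rm S}$ consists of the functions with $M_{v,r}g\ge0$ for all $v\succeq0$ and all $r$.

Taking $v=e_i$ and $r_i\to\infty$ shows that the functions in $\mathcal F_{\rm S}$ are increasing. At points where all $\partial_ig$ are positive, minimising over $r$ turns the condition into
$$\partial_v^3g\ \ge\ \frac32\sum_i v_i\,\frac{(\partial_i\partial_vg)^2}{\partial_ig}\qquad\text{for all }v\succeq0 .$$
In one variable this says that the Schwarzian derivative $g'''/g'-\frac32(g''/g')^2$ is nonnegative.

The three classes can be treated together. For a scalar function $h$ defined near $0$, put
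$$jh=(j_1h,\,j_2h,\,j_3h)=\big(h'(0),\ h''(0)/2,\ h'''(0)/6\big).$$
Define the closed convex cones
$$Q_\pm=\{a\in\mathbb R^3: a_1\ge0,\ \pm a_2\ge0\},\qquad Q_{\rm S}=\{a\in\mathbb R^3: a_1\ge0,\ a_3\ge0,\ a_1a_3\ge a_2^2\}.$$

**Lemma 1.** *Let $*\in\{+,-,{\rm S}\}$. A function $g$ belongs to $\mathcal F_*(B)$ if and only if $j(g\circ\gamma)\in Q_*$ for every smooth curve with $\gamma(0)\in B$ and all $j\gamma_i\in Q_*$. Moreover, $\mathcal F_*$ is a non-elementary monotone order that is closed under composition.*

*Proof.* For $\gamma(s)=x+b_1s+b_2s^2+b_3s^3+O(s^4)$, the chain rule gives
$$\begin{aligned}
j_1(g\circ\gamma)&=\nabla g^Tb_1,\\
j_2(g\circ\gamma)&=\nabla g^Tb_2+\tfrac12\partial_{b_1}^2g,\\
j_3(g\circ\gamma)&=\nabla g^Tb_3+\partial_{b_1}\partial_{b_2}g+\tfrac16\partial_{b_1}^3g,
\end{aligned}\tag{2}$$
with all derivatives taken at $x$. The first claim for $\mathcal F_\pm$ follows at once.

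For $\mathcal F_{\rm S}$, the condition is sufficient because Möbius curves have $j\gamma_i=(v_i,v_ir_i,v_ir_i^2)\in Q_{\rm S}$. Conversely, if all $j\gamma_i$ lie in $Q_{\rm S}$, we can write $j\gamma_i=(v_i,\ v_ir_i,\ v_ir_i^2+z_i)$ with $v_i,z_i\ge0$. Then
$$j_3(g\circ\gamma)=M_{v,r}g+\sum_i z_i\,\partial_ig,\tag{3}$$
which is nonnegative for $g\in\mathcal F_{\rm S}$. Next, if $jh=a$, then
$$j(h\circ m_\rho)=\big(a_1,\ a_2+\rho a_1,\ \ell_\rho(a)\big),\qquad \ell_\rho(a)=a_3+2\rho a_2+\rho^2a_1.\tag{4}$$
We have $Q_{\rm S}=\{a:\ell_\rho(a)\ge0\text{ for all }\rho\}$, and the substitution (4) preserves $Q_{\rm S}$. Applying (3) to all the curves $\gamma\circ m_\rho$ gives $j(g\circ\gamma)\in Q_{\rm S}$.

Closure under composition follows from the first claim. Each class contains the increasing affine functions, so (b) holds. Each is defined by linear differential inequalities with constant coefficients. These pass to uniform limits in the sense of distributions, so (a) holds. Finally, all three classes contain $s$, and none contains the increasing function $s/\sqrt{1+s^2}$ on $[-1,1]$. ∎

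## III. Classification of Order Propagating Systems

We start with the systems that propagate these three orders. Consider the following conditions, each imposed on all of $\mathcal D$, for all $i$ and all $v\succeq0$:

- $(\mathrm K_+)$: $\partial_v^2f_i\ge0$;
- $(\mathrm K_-)$: $\partial_v^2f_i\le0$;
- $(\mathrm K_{\rm S})$: $M_{v,r}f_i\ge0$ for all $r$ with $r_i=0$.

The restriction $r_i=0$ plays the role of the restriction $k\ne i$ in the classical Kamke conditions.

**Theorem 1.** *Consider the system (1) and let $*\in\{+,-,{\rm S}\}$. The following statements are equivalent:*

1. *The system is monotone and satisfies $(\mathrm K_*)$.*
2. *The system propagates $\mathcal F_*$.*

*Proof.* By Lemma 1, statement 2) means that the components $\phi_{t,i}$ of the flow belong to $\mathcal F_*$.

2) ⇒ 1). The quantities $\partial_k\phi_{t,i}$ with $k\neq i$, $\partial_v^2\phi_{t,i}$, and $M_{v,r}\phi_{t,i}$ with $r_i=0$ all vanish at $t=0$. Differentiating the relevant inequalities at $t=0$ gives 1).

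1) ⇒ 2). Take a curve with all $j\gamma_i\in Q_*$, and put $\gamma^t=\phi_t\circ\gamma$ and $a^i(t)=j\gamma^t_i$. Then $\dot a^i=j(f_i\circ\gamma^t)$. By (2), this is a differential equation for $(a^1,\dots,a^n)$ whose right-hand side is polynomial, with coefficients continuous in $t$. By Lemma 1 it suffices to show that $Q_*^n$ is forward invariant.

By Nagumo's theorem [18], invariance follows from this condition: whenever all $a^k$ lie in $Q_*$, and $\ell$ is a linear functional nonnegative on $Q_*$ with $\ell(a^i)=0$, we have $\ell(\dot a^i)\ge0$. It is enough to check generators of the dual cone. These are $a_1$ and $\pm a_2$ for $Q_\pm$, and $a_1$ and the $\ell_\rho$ for $Q_{\rm S}$.

If $a_1^i=0$, then $\dot a_1^i=\sum_{k\ne i}\partial_kf_i\,a^k_1\ge0$.

If $*=\pm$ and $a_2^i=0$, then, with $v_k=a_1^k$,
$$\pm\dot a_2^i=\sum_{k\ne i}\partial_kf_i\,(\pm a_2^k)\pm\tfrac12\partial_v^2f_i\ge0 .$$

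Finally, let $*={\rm S}$ and $\ell_\rho(a^i)=0$. Composing the curve with $m_\rho$ and using (4), we may assume that $\rho=0$. Then $a_3^i=0$, hence $a_2^i=0$, and we can take $r_i=z_i=0$ in (3). Therefore
$$\dot a_3^i=M_{v,r}f_i+\sum_{k\neq i}z_k\,\partial_kf_i\ge0.\qquad∎$$

The next theorem is the reason why no fourth condition is needed.

**Theorem 2.** *Let $\mathcal G$ be a monotone order that is closed under composition. Then either $\mathcal G=\mathcal F_{\rm d}$, or $\mathcal G$ is contained in one of $\mathcal F_+$, $\mathcal F_-$, $\mathcal F_{\rm S}$.*

*Proof.* We begin with a rescaling argument. Suppose that $\mathcal G$ contains, on an interval around $0$, a function
$$\psi(s)=s+cs^{p+1}+O(s^{p+2}),\qquad c\ne0,\quad p\in\{1,2\}.$$
Let $\tau>0$, and let $I$ be a compact interval from which the solutions of $\dot s=cs^{p+1}$ exist up to time $\tau$. We claim that the time-$\tau$ map of this equation belongs to $\mathcal G(I)$.

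Choose a compact interval $I'$ containing these trajectories in its interior, and put $\varepsilon=(\tau/N)^{1/p}$. For large $N$, the function
$$\psi_N(s)=\varepsilon^{-1}\psi(\varepsilon s)=s+\frac\tau N\big(cs^{p+1}+O(\varepsilon)\big)$$
belongs to $\mathcal G(I')$, and the remainder is uniform on $I'$. This is an Euler step for the equation. By the discrete Gronwall inequality, its first $N$ iterates started in $I$ stay within $O(\varepsilon+1/N)$ of the exact trajectories, and hence in $I'$. The $N$-th iterate therefore belongs to $\mathcal G(I)$ and converges uniformly to the time-$\tau$ map. This proves the claim.

Now assume that $\mathcal G$ is contained in none of the three orders.

*Step 1: $\mathcal G$ contains all the maps $m_\rho$.* Since $\mathcal G\not\subset\mathcal F_-$, there are $g\in\mathcal G$, an interior point $x$ of its box, and $v\succeq0$ such that $h(s)=g(x+sv)$ has $h''(0)>0$. As $h'\ge0$ on both sides of $0$, we must have $h'(0)>0$. The claim applies to $(h-h(0))/h'(0)$ with $p=1$ and $c>0$. The time-$\tau$ map of $\dot s=cs^2$ is $m_{c\tau}$, so $m_\rho\in\mathcal G$ for all $\rho>0$. In the same way, $\mathcal G\not\subset\mathcal F_+$ gives $m_\rho\in\mathcal G$ for all $\rho<0$.

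*Step 2: $\mathcal G$ contains a sigmoid.* Since $\mathcal G\not\subset\mathcal F_{\rm S}$, there are $g\in\mathcal G$ and a Möbius curve $\gamma$ through an interior point such that $h=g\circ\gamma$ has $h'''(0)<0$. By Step 1, $h$ belongs to $\mathcal G$ near $0$. We have $h'(0)>0$, since otherwise $h'$ would have a minimum at $0$ and $h'''(0)$ would be nonnegative. Write
$$\tilde h(s)=\frac{h(s)-h(0)}{h'(0)}=s+\beta s^2+\kappa s^3+O(s^4),\qquad\kappa<0 .$$
By Step 1 again, $\mathcal G$ contains
$$m_{-\beta}(\tilde h(s))=s+(\kappa-\beta^2)s^3+O(s^4)$$
near $0$. Apply the claim with $p=2$, $c=\kappa-\beta^2<0$ and $\tau=1/(2|c|)$. It shows that $s/\sqrt{1+s^2}$ belongs to $\mathcal G(I)$ for every compact interval $I$.

*Step 3: $\mathcal G=\mathcal F_{\rm d}$.* After affine changes of variables, it suffices to approximate a smooth increasing function $g:[0,1]^k\to[0,1]$. Let $\delta=1/N$ and $P=\delta\mathbb Z^k\cap[0,1]^k$. Let $\omega$ be the modulus of continuity of $g$ at distance $\delta$ in the maximum norm. Choose $\eta>0$ with $\eta\max(k,|P|)\le1/3$.

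For $u\in\mathcal G$ and $a<b$, Step 2 provides a rescaled sigmoid of $u$, denoted by $[u]_a^b\in\mathcal G$. It takes values in $[0,1]$, is at most $\eta$ where $u\le a$, and is at least $1-\eta$ where $u\ge b$. For $q\in P$ and $l=1,\dots,N$, put
$$A_q=\Big[\sum_i[x_i]_{q_i-\delta}^{q_i}\Big]_{k-2/3}^{k-1/3},\qquad V_l=\Big[\sum_{q\in P:\ g(q)\ge l\delta}A_q\Big]_{1/3}^{2/3}.$$
Then $A_q(x)\ge1-\eta$ if $x\succeq q$, and $A_q(x)\le\eta$ unless $x\succeq q-\delta\mathbf 1$.

If $g(x)\ge l\delta+\omega$, rounding $x$ down gives a point $q\in P$ with $g(q)\ge l\delta$. Hence $V_l(x)\ge1-\eta$.

If $g(x)<l\delta-\omega$, every $q$ with $x\succeq q-\delta\mathbf 1$ satisfies $g(q)\le g(\min(q,x))+\omega<l\delta$. Hence $V_l(x)\le\eta$.

Consequently, the function $\delta\sum_lV_l\in\mathcal G$ differs from $g$ by at most $\omega+\delta+\eta$. This bound tends to zero as $N\to\infty$. ∎

We can now prove the main result. It assumes neither that the order is closed under composition nor that its test functions are increasing.

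**Theorem 3.** *Let the vector field in (1) be smooth and not affine on the open box $\mathcal D$. With orders and propagation as in Definitions 1 and 2, the following statements are equivalent:*

1. *The system propagates a non-elementary order.*
2. *The system propagates one of $\mathcal F_+$, $\mathcal F_-$, $\mathcal F_{\rm S}$.*
3. *The system is monotone and satisfies one of $(\mathrm K_+)$, $(\mathrm K_-)$, $(\mathrm K_{\rm S})$.*

*Moreover, the order in 2) can be chosen to depend only on the order in 1), and not on the system.*

*Proof.* Theorem 1 gives 2) ⇔ 3), and Lemma 1 gives 2) ⇒ 1). To prove 1) ⇒ 2), let the system propagate a non-elementary order $\mathcal F$.

*Step 1: $\mathcal F$ or $-\mathcal F$ is monotone.* Suppose that some $g\in\mathcal F$ has $\partial_ig(x)>0$ at an interior point. The functions $(g(x+\varepsilon se_i)-g(x))/\varepsilon$ converge to a positive multiple of $s$, so $s\in\mathcal F$ on every interval. Likewise, a negative partial derivative gives $-s\in\mathcal F$. At least one of these cases occurs, since $\mathcal F$ contains a non-constant function. If only one occurs, the claim holds.

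Suppose that both occur. Then $\mathcal L=\mathcal F\cap(-\mathcal F)$ is a propagated order that consists of linear spaces and contains $s$. Let $d\ge1$ be the supremum of the integers for which $1,s,\dots,s^d$ belong to $\mathcal L$ on every interval.

Assume that $d<\infty$. Every function of one variable in $\mathcal L$ is then a polynomial of degree at most $d$. Indeed, if its derivative of order $d+1$ were nonzero at an interior point, subtracting the Taylor polynomial of degree $d$ and rescaling would give $s^{d+1}\in\mathcal L$.

Propagating the test functions $x_i$ and $x_i^d$ shows that $\chi(s)=\phi_{t,i}(x+sv)$ and $\chi^d$ belong to $\mathcal L$ for all $v\succeq0$. Both have degree at most $d$, so $\chi$ is affine. Thus the Hessian form of $\phi_{t,i}$ vanishes on the nonnegative orthant, and hence identically. This makes $f$ affine, a contradiction.

Therefore $d=\infty$, and $\mathcal L$ contains $(w^Tx)^p$ for all $w\succeq0$ and all $p\in\mathbb N$. These functions span the polynomials. By the Weierstrass theorem $\mathcal F$ contains all smooth functions, which is excluded.

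Replacing $\mathcal F$ by $-\mathcal F$ if necessary, we may now assume that $\mathcal F$ is monotone and different from $\mathcal F_{\rm d}$.

*Step 2: the substitutions preserving $\mathcal F$.* Call a smooth increasing map $\Phi$ on a box $B$ *admissible* if
$$g\in\mathcal F(C\times E)\quad\Longrightarrow\quad g(\Phi(x),y)\in\mathcal F(B_0\times E)$$
for all boxes $B_0\subset B$, $C\supset\Phi(B_0)$ and $E$. Increasing affine maps are admissible by (b). Admissibility is also preserved by three operations.

*Compositions.* Let $\Phi$ and $\Psi$ be admissible and composable. Let $B_0$ have corners $a\preceq b$, and let $C\supset\Psi(\Phi(B_0))$. The box $C_0$ with corners $\Phi(a)$ and $\Phi(b)$ contains $\Phi(B_0)$ and lies in the domain of $\Psi$. Since $\Psi$ is increasing, $\Psi(C_0)\subset C$. We may thus substitute first $\Psi$ and then $\Phi$.

*Products.* The map $(x,x')\mapsto(\Phi(x),\Psi(x'))$ is admissible. To see this, substitute one block at a time, with the other block among the frozen variables.

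*Limits.* Let admissible scalar functions $h_N$ converge uniformly to a smooth function $h$, and let the interval $C$ contain $h(B_0)$. If $C$ is a point, then $h$ is constant on $B_0$ and (b) applies. Otherwise let $z$ be the midpoint of $C$, and let $0<\varepsilon<1$. The admissible function $(1-\varepsilon)h_N+\varepsilon z$ maps $B_0$ into $C$ for large $N$. Substitute it into $g$, let $N\to\infty$, and then let $\varepsilon\to0$.

Let $\mathcal G$ be the class of admissible scalar functions. A map is admissible if and only if its components belong to $\mathcal G$. One direction follows by composing with projections, and the other by composing the product of the components with $x\mapsto(x,\dots,x)$. Hence $\mathcal G$ is closed under composition, and in particular under nonnegative linear combinations. It is therefore a monotone order closed under composition.

*Step 3: conclusion.* The test function $g(s)=s$ shows that $\mathcal G\subset\mathcal F$, so $\mathcal G\neq\mathcal F_{\rm d}$. By Theorem 2, $\mathcal G\subset\mathcal F_*$ for some $*$, which depends only on $\mathcal F$. The components of $\phi_t$ belong to $\mathcal F$, so $\phi_t$ is increasing, and it is admissible by Definition 2. Its components thus belong to $\mathcal F_*$, which proves 2). ∎

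The third case is invisible for systems defined on the whole space. There a version of the classification also holds without frozen variables.

**Proposition 1.** *Let $\mathcal D=\mathbb R^n$, and let the solutions of (1) exist for all $t\ge0$.*

1. *If the system propagates $\mathcal F_{\rm S}$, then it is affine.*
2. *Suppose that neither $(\mathrm K_+)$ nor $(\mathrm K_-)$ holds. Let $\mathcal F$ be a monotone order for which Definition 2 holds with the variables $y$ absent. Then $\mathcal F$ contains $h(w^Tx)$ for every smooth increasing $h$ and every $w\succeq0$.*

*Proof.* First, a function $h\in\mathcal F_{\rm S}$ defined on all of $\mathbb R$ is affine. Indeed, on a component of $\{h'>0\}$ the function $q=(h')^{-1/2}$ satisfies
$$q''=\frac{3(h'')^2-2h'h'''}{4(h')^{5/2}}\le0 .$$
A concave function cannot tend to $+\infty$ at a finite endpoint, so the component is $\mathbb R$. A positive concave function on $\mathbb R$ is constant.

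Applying this to the functions $\chi(s)=\phi_{t,i}(x+sv)$ with $v\succeq0$ proves 1).

For 2), define admissible functions of one variable as above, but without $y$. They include the increasing affine maps, and the arguments for compositions and limits are unchanged. The flow is increasing, since its components belong to $\mathcal F$. Each $\chi$ is admissible, because $\phi_{t,i}$ has the same range on an increasing segment as on the box spanned by that segment.

By Theorem 1, some $\chi$ is not convex and some $\chi$ is not concave. Being non-affine, these functions are not in $\mathcal F_{\rm S}$. In one variable, Steps 1 and 2 of the proof of Theorem 2 use only affine maps, compositions and limits. Hence $s/\sqrt{1+s^2}$ is admissible and belongs to $\mathcal F$.

On $[a,b]$ we have $h(s)=h(a)+\int_a^bh'(z)1_{\{s>z\}}\,dz$. Replacing the indicator by a steep sigmoid and the integral by a Riemann sum gives $h\in\mathcal F$. Condition (b) completes the proof. ∎

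Theorem 2 also identifies the activation functions for which networks with nonnegative weights and unrestricted depth are universal. The sufficient conditions in [14], [15], [16] give bounded depth, but require saturating activations.

**Corollary 1.** *Let $\sigma:\mathbb R\to\mathbb R$ be continuous and increasing. Compositions of $\sigma$ and increasing affine functions approximate all continuous increasing functions, uniformly on boxes, if and only if $\sigma$ is neither convex nor concave.*

*Proof.* If $\sigma$ is convex or concave, then so are all the compositions. Otherwise, let $\mathcal G$ consist of their smooth uniform limits. This is a monotone order closed under composition. By Riemann sums it contains the mollifications of $\sigma$. A sufficiently fine mollification is neither convex nor concave, and by the preceding proof it is not in $\mathcal F_{\rm S}$. Theorem 2 gives $\mathcal G=\mathcal F_{\rm d}$, which is dense in the continuous increasing functions. ∎

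The list in Theorem 3 is short even though orders are plentiful, as the next example shows. It uses Hessian cones in the spirit of [19].

**Example 1.** For $\theta\in[0,1]$, let $\mathcal F^\theta$ consist of the increasing functions whose Hessians $H$ satisfy
$$\theta\,(v^THv+w^THw)+2v^THw\ge0\qquad\text{for all }v,w\succeq0.\tag{5}$$
Then $\mathcal F^0=\mathcal F_{\rm idcx}$ and $\mathcal F^1=\mathcal F_+$. Condition (5) is preserved by nonnegative combinations and by $H\mapsto A^THA$ for nonnegative $A$. By the chain rule, $\mathcal F^\theta$ is a monotone order closed under composition.

A system propagates $\mathcal F^\theta$ if and only if it is monotone and all $\nabla^2f_i$ satisfy (5). Necessity follows by differentiating at $t=0$. For sufficiency, the components of $x+\Delta f(x)$ belong to $\mathcal F^\theta$ on any given box for small $\Delta>0$, and the Euler iterates converge to the flow.

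Now consider the monotone system
$$\dot x_1=x_2+\tfrac12(x_1^2-2\theta x_1x_2+x_2^2),\qquad\dot x_2=0$$
on $(0,1)^2$. For $H=\nabla^2f_1$, the left-hand side of (5) is at least $\theta(v_1-v_2+w_1-w_2)^2$. The system therefore propagates $\mathcal F^\theta$. Taking $v=e_1$ and $w=e_2$ shows that it propagates no $\mathcal F^{\theta'}$ with $\theta'<\theta$. Different values of $\theta$ thus give different families of systems.

**Example 2.** In cooperative form, the toggle switch of [1] is
$$\dot y_1=\frac{p_1}{1-y_2/p_2}-p_3y_1+u,\qquad\dot y_2=\frac{-p_4}{1+y_1/p_5}-p_6y_2,$$
where $y_1>0>y_2$ and all $p_i>0$. The first component is strictly convex in $y_2$ and the second is strictly concave in $y_1$. Both $(\mathrm K_+)$ and $(\mathrm K_-)$ fail.

However, both couplings are increasing Möbius maps, and so belong to $\mathcal F_{\rm S}$, as does the input term. The degradation term in $f_i$ contributes nothing to $M_{v,r}f_i$ when $r_i=0$. Hence $(\mathrm K_{\rm S})$ holds. The switch propagates $\mathcal F_{\rm S}$, jointly in the state and a constant input, with no nonlinear change of coordinates.

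With $\dot x_2=0$, the systems $\dot x_1=e^{x_2}$ and $\dot x_1=-e^{-x_2}$ satisfy only $(\mathrm K_+)$ and only $(\mathrm K_-)$, respectively. None of the three cases in Theorem 3 can therefore be dropped.

## IV. Remarks on Biochemical Networks Propagating the $\mathcal F_{\rm S}$-order

Consider the network
$$\dot x_i=b_i-d_ix_i+\sum_{k\ne i}H_{ik}(x_k),\qquad x\in(0,\infty)^n,\tag{6}$$
where $b_i,d_i\ge0$. Each $H_{ik}$ is zero, or is an activating or repressing Hill function
$$\frac{Vs^\nu}{K^\nu+s^\nu}\qquad\text{or}\qquad\frac{VK^\nu}{K^\nu+s^\nu},$$
with its own parameters $V,K,\nu>0$. Assume that changing the signs of some coordinates makes all couplings increasing. Below we work in the resulting cooperative coordinates, and $f$ denotes the vector field in them.

**Proposition 2.** *If all Hill exponents in (6) are at most one, the network propagates $\mathcal F_{\rm S}$. Otherwise it propagates only the elementary orders.*

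*Proof.* A Hill function is a Möbius transformation of $s^\nu$, so its Schwarzian derivative is $(1-\nu^2)/(2s^2)$. Sign changes of the argument and of the value do not affect this expression. If all $\nu\le1$, every coupling belongs to $\mathcal F_{\rm S}$, and $(\mathrm K_{\rm S})$ follows as in Example 2.

If $H_{ik}$ has $\nu>1$, its Schwarzian derivative is negative and its second derivative changes sign. All three conditions then fail for $f_i$ with $v=e_k$, and Theorem 3 applies. ∎

The convex orders are sensitive to variance, whereas $\mathcal F_{\rm S}$ is sensitive to skewness. Let all $\nu\le1$ and $v\succeq0$. Taking $r=0$ shows that the response $\chi(s)=\phi_{t,i}(x+sv)$ satisfies $\chi'''\ge0$. Its slope is convex, so the response is never S-shaped.

For a concrete comparison, let $\xi$ equal $2$ with probability $1/3$ and $-1$ with probability $2/3$. The initial states $x+\xi v$ and $x-\xi v$ have the same mean and covariance. If they lie in the domain, then for all $t\ge0$
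$$\mathbb E\chi(\xi)-\mathbb E\chi(-\xi)=\tfrac13\big(\chi(2)-2\chi(1)+2\chi(-1)-\chi(-2)\big)\ge0,$$
since the expression is a positive multiple of a third divided difference.

The order also survives multiplicative noise.

**Proposition 3.** *Let all Hill exponents be at most one, and let $X(t,x)$ solve the Itô equation*
$$dX_i=f_i(X)\,dt+\beta_iX_i\,dW_i,\qquad X(0)=x,$$
*where $W$ is a standard Brownian motion and the $\beta_i$ are constants. Let $g\in\mathcal F_{\rm S}$ on the state orthant, with $g(X(t,x))$ integrable for every $x$. Then $G(x)=\mathbb Eg(X(t,x))$ satisfies $M_{v,r}G\ge0$ in the sense of distributions, for all $v\succeq0$ and all $r$. In particular, $G\in\mathcal F_{\rm S}$ whenever $G$ is smooth.*

*Proof.* Put $Z_i(t)=\exp(\beta_iW_i(t)-\beta_i^2t/2)$ and $Y_i=X_i/Z_i$. Then
$$\dot Y_i=Z_i^{-1}f_i(Z_1Y_1,\dots,Z_nY_n).$$
For each Brownian path this is a network of the same form, with the same exponents and with parameters continuous in time. Its solutions stay in the open orthant for all time, because the production terms in (6) are nonnegative and bounded on bounded time intervals.

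The proof of 1) ⇒ 2) in Theorem 1 allows continuous time dependence. Hence $g(X(t,\cdot))\in\mathcal F_{\rm S}$ for each path. This function is increasing, so on any box it is dominated in absolute value by its values at the two extreme corners, which are integrable. Testing against a nonnegative smooth function of compact support and applying Fubini's theorem proves the claim. ∎

## V. Conclusion and Discussion

For smooth non-affine systems, and for orders and propagation as in Definitions 1 and 2, the search for a non-elementary propagated order reduces to monotonicity and three explicit tests on the vector field. If all three tests fail, no choice of test functions will succeed. Two of them are the expected convexity and concavity conditions. The third accommodates networks that mix Michaelis–Menten activation and repression, including the toggle switch of [1].

The classification does not cover classes that violate condition (b), such as those defining the supermodular and orthant orders. For diffusions we have proved only the sufficient condition of Proposition 3. Whether order propagating diffusions admit a similarly short classification is left open.
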